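# Tight Piecewise Bounds for Probabilistic Counter Loops in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Piecewise polynomial invariants can bound the expected outcome of a probabilistic loop far better than a single polynomial. Existing synthesis methods, however, do not guarantee that a tight invariant is small or can be found quickly. We prove both for *counter loops*, which add random constant vectors to integer counters under a finite control and test the counters only in a guard built from linear inequalities.

Fix the numbers of counters and control states. Assume that the control graph is strongly connected, and that the guard is finite or a piecewise polynomial difference-bounded ranking supermartingale is given. We compute inductive upper and lower bounds that differ by at most $\varepsilon$ on all reachable states of magnitude at most $N$. The algorithm is deterministic and runs in time polynomial in the input length, $\log N$ and $\log(1/\varepsilon)$. Thresholds and initial values are written in binary. Increments, probabilities, degrees and the coefficients of counters in tests are written in unary. The proof rests on a regularity theorem that identifies a partition of the state space from the tests and the drift. In contrast, on a standard two-counter benchmark, $k$-induction with a template of degree $d$ needs $kd^2=\Omega(N)$ to reach uniform error $1/4$.

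## 1 Introduction

Quantitative analysis of probabilistic programs asks for bounds on quantities such as failure probabilities and expected costs. A bound is usually proved by an inductive function on program states. Useful inductive functions are often piecewise, since the expected outcome behaves differently near the boundary of the guard and far from it.

Yang, Feng, Fu, Zhan, Ke and Wu [1] identify two challenges in synthesizing such functions: (a) choosing the partition, and (b) solving for the pieces efficiently. They obtain the partition from latticed $k$-induction [2] and solve bilinear or semidefinite programs. Their method is sound and often exact, but its cost grows combinatorially with $k$ and it has no precision guarantee. Counterexample-guided synthesis [3] is complete for finite-state loops, but the guarantee allows one piece per state. A loop whose guard contains a 30-digit constant is far beyond that guarantee.

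In this work, we resolve both challenges for *counter loops*. Their counters change by random constant increments, their bodies branch only on a finite control, and their guards are Boolean combinations of linear inequalities. On integer inputs, the benchmarks grid, RevBin, DepRV, cav-2, Add and brp of [1] are of this form. So are multidimensional ruin problems, and probabilistic vector addition systems stopped when a counter reaches zero.

Our main result is Theorem 2.4. It fixes the numbers of counters and control states, and counts increments, probabilities, degrees and linear coefficients of tests in unary. It assumes strongly connected control, and either a finite guard or a piecewise polynomial difference-bounded ranking supermartingale. Under these conditions, inductive piecewise polynomial bounds with gap $\varepsilon$ on a box of radius $N$ are computable in time polynomial in the input length and $\log(N/\varepsilon)$. Thus exponentially large Markov chains are solved to exponential precision, with a certificate. We know of no earlier result of this kind, even for general two-counter walks in polygons.

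To address the first challenge, we add to the tests of the program the linear forms obtained by eliminating the drift direction between two tests. We then cut the state space geometrically along all these forms. The expected outcome is exponentially close to a low-degree polynomial on every resulting cell (Theorem 4.2).

To address the second challenge, we use this accuracy to replace the inductive inequalities by one least-squares problem. Its coefficients are sums over lattice points of polytopes, which Barvinok's algorithm computes exactly.

*Technical Contributions.* The main difficulty is drift. A walk crosses a distance $r$ in time of order $r$ and spreads only by $\sqrt r$, whereas we need smoothness at scale $r$. We obtain it by changing the direction of differentiation along the drift ray, and by showing that each change is a second-order effect (Theorem 4.4). We also prove exponential lower bounds for $k$-induction and for partitions that ignore the drift, and we show that three of our restrictions are necessary under standard complexity assumptions (Section 6).

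## 2 Preliminaries

In this section, we define counter loops, collect the tools we need and state the main theorem. The proofs of Lemmas 2.1–2.3 are in Appendix A.

### 2.1 Counter Loops

*Syntax.* A state is a pair $(q,x)\in S=Q\times\mathbb Z^n$, where $Q$ is a set of at most $\kappa$ control states. We write $|x|$ for the maximum norm. A *form* is an affine function $\ell$ with integer coefficients, and $\dot\ell$ is its linear part. A *test* is an inequality $\ell(x)\ge0$. A *predicate* is a Boolean combination of tests and conditions on $q$. A *piecewise polynomial* is a finite sum of terms $[\psi]\cdot h$, where $\psi$ is a predicate and $h$ is a rational polynomial in $x$.

A *counter loop* has the shape $\textbf{while}\,(\varphi)\,\{\mathit{body}\}$ for a predicate $\varphi$. The body is a finite set of rules $(q,z,q')$ with $z\in\mathbb Z^n$. Each rule has a positive rational probability $\mu(q,z,q')$, and these sum to one for each $q$.

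*Semantics.* A rule $(q,z,q')$ moves $(q,x)$ to $(q',x+z)$. Let $P$ be the transition operator of the body, without the guard, and put $A=I-P$. Let $D$ be the set of states satisfying $\varphi$, and $T$ the first time at which the chain $(X_t)$ is outside $D$. Given a piecewise polynomial return function $f$ and cost function $g$, set

$$V(s)=\mathbb E_s\Big[f(X_T)+\sum_{t<T}g(X_t)\Big],\qquad \Phi(h)=[\neg\varphi]\cdot f+[\varphi]\cdot(g+Ph).$$

*Size.* The *height* $H\ge2$ bounds the increments, a common denominator of the probabilities, and the coefficients of the linear parts of all input tests. It does not bound constant terms of tests or coefficients of polynomials. Let $d\ge1$ bound the degrees in the input, and put

$$\beta=(\text{bit length of the input})+H+d.$$

The numbers $n$ and $\kappa$ are fixed, and all hidden exponents depend only on them. The letter $C$ denotes a quantity between $1$ and $H^{O(1)}$ that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$.

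### 2.2 Connectivity and Drift

A loop is *connected* if its control graph is strongly connected and the transitions of its body, viewed as undirected edges, connect $S$. The second condition is only a choice of coordinates.

**Lemma 2.1.** Suppose that the control graph is strongly connected.

(a) For any initial state $s^*$, the undirected component of $s^*$ is a connected loop with at most $n$ counters and height at most $C$, after an affine change of coordinates for each control state. The change is computable in polynomial time.

(b) In a connected loop, $(q,x)$ and $(q',x+y)$ are joined by an undirected path of length $\lesssim1+|y|$.

The component in (a) contains every state reachable from $s^*$. If no counter remains, it has at most $\kappa$ states, so we assume $n\ge1$.

Let $\nu$ be the stationary distribution of the control. The *drift* is $v=\sum\nu(q)\mu(q,z,q')z$. The Poisson equation of the control chain gives $\chi:Q\to\mathbb Q^n$ with

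$$P(x+\chi)=x+\chi+v.$$

By Cramer's rule, $\nu$, $v$ and $\chi$ can be taken with entries and a common denominator bounded by $C$. Write $v=\theta w$ with $w\in\mathbb Z^n$, $|w|\le C$ and $1/C\le\theta\le1$.

We also run the body in continuous time, at the jumps of a rate-one Poisson process. Then $x_t+\chi(q_t)-tv$ is a martingale with jumps at most $C$. Bernstein's inequality gives, for $\sigma\ge C$,

$$\mathbb P\Big(\sup_{t'\le t}|x_{t'}-x_0-t'v|>\sigma\Big)\le2n\exp\big(-\min\{\sigma,\sigma^2/t\}/C\big).\tag{1}$$

### 2.3 Inductive Bounds

A *difference-bounded ranking supermartingale* (dbRSM) [8] is a function $\eta\ge0$ with $P\eta\le\eta-1$ on $D$, such that each transition from $D$ changes $\eta$ by at most a constant $B$. This is one of the termination witnesses used in [1].

**Lemma 2.2.** If a connected loop has its guard inside the box $|x|\le N$, then a piecewise quadratic dbRSM with $\eta\lesssim N^2$ is computable in polynomial time.

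**Lemma 2.3.** Let $\eta$ be a dbRSM. Then $V$ is finite and $\Phi(V)=V$. Moreover:

(a) If $U$ is piecewise polynomial and $\Phi(U)\le U$, then $V\le U$.

(b) If $W=f$ outside $D$ and $\Phi(W)\le W+\delta$ on $D$, then $U=W+\delta\eta$ satisfies $\Phi(U)\le U$.

The dual statements hold for lower bounds, with $L=W-\delta\eta$.

*Problem formulation.* We seek piecewise polynomials $L$ and $U$ such that

$$L\le\Phi(L),\quad\Phi(U)\le U,\quad L\le V\le U\ \text{ on }S,\qquad U-L\le\varepsilon\ \text{ whenever }|x|\le N.\tag{2}$$

**Theorem 2.4 (Main Theorem).** Fix $n$ and $\kappa$. Let the input consist of a connected counter loop, piecewise polynomials $f,g$, and a positive integer $N$ in binary. Suppose that either

(i) the guard lies in the box $|x|\le N$, or

(ii) the input also contains a piecewise polynomial dbRSM and its bound $B$.

Then, for rational $\varepsilon\in(0,1)$, piecewise polynomials satisfying (2) are computable in deterministic time $\mathrm{poly}(\beta,\log(1/\varepsilon))$.

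## 3 An Overview of Our Approach

We illustrate the ideas on the grid benchmark from [1, 3]:

$$\mathrm{Grid}_N:\quad\textbf{while}\,(a<N\wedge b<N)\ \{\{a:=a+1\}\,[0.5]\,\{b:=b+1\}\}.$$

The loop starts at $(0,0)$, with $f=[a<N\wedge b\ge N]$ and $g=0$. The function $V$ is almost $0$ on one side of the diagonal and almost $1$ on the other. The layer between them has width about the square root of the distance to the corner $(N,N)$.

*Step 1: Finding the forms.* The guard contributes $N-1-a$ and $N-1-b$. The drift direction is $w=(1,1)$, and eliminating it between these two forms gives $a-b$. This form locates the layer, although it does not occur in the program.

*Step 2: Grading.* We divide the values of each form into intervals whose lengths grow geometrically away from zero. This gives polylogarithmically many cells.

*Step 3: Proving smoothness.* Take a point at distance at least $r$ from the diagonal and the sides, and a direction $e$. The walk from this point reaches a predictable side. Choose $\lambda$ so that $e-\lambda w$ is parallel to that side. Translation in this direction is a symmetry of everything the walk is likely to see for a time of nearly $r^2$, so $V$ is smooth in that direction at scale nearly $r$. The remaining direction $w$ is handled by the equation $AV=0$, which expresses a first difference along the drift through second differences.

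*Step 4: Solving and certifying.* We assign a polynomial to each cell and minimize $\sum_s(\Phi(W)(s)-W(s))^2$. The minimum is so small that every summand is small. Lemma 2.3 then turns $W$ into exactly inductive bounds.

## 4 Piecewise Bounds via Graded Partitions

In this section, we define the partition and prove that it suffices. We fix a connected loop whose guard, together with all its successors, lies in the box $|x|\le N$. We set $f$ to zero outside this box, which does not change $V$ inside it. By Lemma 2.2, $|V|\le M$ for some $1\le M\le2^{\mathrm{poly}(\beta)}$.

### 4.1 Graded Partitions

Let $\mathcal H$ consist of the forms $N\pm x_i$ and the forms tested in $\varphi,f,g$. Put $m=|\mathcal H|$ and

$$\mathcal A=\mathcal H\cup\{\dot\ell'(w)\,\ell-\dot\ell(w)\,\ell'\;:\;\ell,\ell'\in\mathcal H\}.$$

**Definition 4.1 ($R$-Cells).** For an integer $R\ge1$, let $n_1=1$ and $n_{i+1}=n_i+1+\lfloor n_i/R\rfloor$. Partition $\mathbb Z$ into $\{0\}$, the intervals $[n_i,n_{i+1})$ and their negatives. Two lattice points of the box lie in the same *$R$-cell* if every form in $\mathcal A$ maps them to the same interval.

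For two points $x,x'$ of one cell and $\ell\in\mathcal A$, we have $|\ell(x')-\ell(x)|\le|\ell(x)|/R$. In particular, every test is constant on a cell. The cells are cut out by $\mathrm{poly}(\beta,R)$ hyperplanes, so there are $\mathrm{poly}(\beta,R)$ of them.

**Theorem 4.2 (Approximation).** For $\delta\in(0,1)$ there is $R_0=\mathrm{poly}(\beta,\log(1/\delta))$ with the following property. For every $R\ge R_0$, every control state $q$ and every $R$-cell, the function $V(q,\cdot)$ is within $\delta$ of a polynomial of degree at most $R$ on that cell.

### 4.2 Smoothing Estimates

Write $\tau_yh(q,x)=h(q,x+y)$ and $\Delta_y=\tau_y-I$. Let $\Lambda$ be a subgroup of $\mathbb Z^n$. A *stencil over $\Lambda$* is an operator $Z=\sum_yc_y\tau_y$ with real coefficients such that

$$y\in\Lambda,\qquad|y|\le C,\qquad\sum_y|c_y|\le C,\qquad\sum_yc_y=0.$$

Its *moment* is $\sum_yc_yy$.

We use the norm $\|h\|^2=\sum_{q,x}\nu(q)|h(q,x)|^2$ on complex functions. For $G\subseteq S$, put $A_G=1_GA1_G$ and let $P_t=e^{-tA_G}$ act on $\ell^2(G)$. This is the semigroup of the continuous-time chain killed on leaving $G$. Functions on $G$ are extended by zero. If $G$ is invariant under $\Lambda$, then stencils over $\Lambda$ commute with $A_G$.

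**Lemma 4.3 (Smoothing).** Let $G$ be any $\Lambda$-invariant set, $Z$ a stencil over $\Lambda$, and $t>0$.

(a) $\|ZP_t\|\lesssim t^{-1/2}$.

(b) If $Z$ has moment $\omega v$ with $1/C\le|\omega|\le C$, then $\|(Z+\omega A_G)P_t\|\lesssim t^{-1}$.

*Proof.* Give the rule $(q,z,q')$ the weight $c=\nu(q)\mu(q,z,q')\ge1/C$. By stationarity,

$$\mathcal E(h):=\operatorname{Re}\langle Ah,h\rangle=\frac12\sum_{(q,z,q')}c\sum_x|h(q',x+z)-h(q,x)|^2.$$

The triangle inequality along the paths of Lemma 2.1(b) gives

$$\sum_x|h(q',x+y)-h(q,x)|^2\lesssim(1+|y|)^2\,\mathcal E(h)\qquad(q,q'\in Q,\ y\in\mathbb Z^n).\tag{3}$$

(a) Since $Z=\sum c_y\Delta_y$, (3) gives $\|Zh\|^2\lesssim\mathcal E(h)$. We have $\frac{d}{dt}\|P_th\|^2=-2\mathcal E(P_th)$, so $P_t$ is a contraction. Hence $\|ZP_th\|=\|P_tZh\|$ is nonincreasing, and

$$t\|ZP_th\|^2\le\int_0^t\|ZP_{t'}h\|^2\,dt'\lesssim\int_0^t\mathcal E(P_{t'}h)\,dt'\le\|h\|^2.$$

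(b) Dividing by $\omega$, we may assume $\omega=1$. Write $Z=Z_++Z_-$, where

$$Z_+=\frac12\sum c_y\tau_{-y}\Delta_y^2,\qquad Z_-=\frac12\sum c_y(\tau_y-\tau_{-y}).$$

Two applications of (a) give $\|Z_+P_t\|\lesssim1/t$. The operator $Z_-$ is skew-adjoint, so $\mathcal B=A_G+Z_-$ satisfies $\operatorname{Re}\langle\mathcal Bh,h\rangle=\mathcal E(h)$ on $\ell^2(G)$. We claim that $|\operatorname{Im}\langle\mathcal Bh,h\rangle|\lesssim\mathcal E(h)$.

Take Fourier transforms in $x$, with $\xi\in[-\pi,\pi]^n$ and normalized measure. Fix $q_0$, and write $\hat h(q,\xi)=a(\xi)+b_q(\xi)$ with $a=\hat h(q_0,\cdot)$. By (3),

$$\int\Big(|\xi|^2|a|^2+\sum_q|b_q|^2\Big)\lesssim\mathcal E(h).$$

Now expand

$$\operatorname{Im}\langle Ah,h\rangle=-\int\operatorname{Im}\sum_{(q,z,q')}c\,e^{iz\cdot\xi}(a+b_{q'})\overline{(a+b_q)}.$$

The terms $\operatorname{Im}(b_{q'}\bar a)-\operatorname{Im}(b_q\bar a)$ cancel by stationarity. What remains is $-\int(v\cdot\xi)|a|^2$, up to an error $\lesssim\mathcal E(h)$. The multiplier of $Z_-$ is $i\sum c_y\sin(y\cdot\xi)$, which differs from $i\,v\cdot\xi$ by at most $C|\xi|^2$. Therefore $\operatorname{Im}\langle Z_-h,h\rangle=\int(v\cdot\xi)|a|^2$, up to the same kind of error. Adding the two proves the claim.

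It follows that $e^{-\zeta\mathcal B}$ is a contraction for complex $\zeta$ with $C|\operatorname{Im}\zeta|\le\operatorname{Re}\zeta$. Cauchy's estimate on the circle of radius $t/(2C)$ about $t$ gives $\|\mathcal Be^{-t\mathcal B}\|\lesssim1/t$. Finally, $P_t=e^{-t\mathcal B}e^{tZ_-}$ and $e^{tZ_-}$ is unitary. So $\|\mathcal BP_t\|\lesssim1/t$, and $A_G+Z=\mathcal B+Z_+$. ∎

### 4.3 Regularity of the Expected Outcome

The next theorem says that only forms that vary in a direction $e$ can obstruct smoothness in that direction.

**Theorem 4.4 (Regularity).** Let $x,e\in\mathbb Z^n$ with $|e|\le C$, let $p\ge1$ be an integer, and let $1\le r\le N$. Suppose that $|\ell(x)|\ge r$ for every $\ell\in\mathcal A$ with $\dot\ell(e)\ne0$. Then

$$|\Delta_e^pV(q,x)|\le M'(K/r)^p\qquad(q\in Q),$$

where $K=\mathrm{poly}(\beta,p)$, and $M'=2^{\mathrm{poly}(\beta)}$ does not depend on $p$.

*Proof.* If $r\le K/2$, the bound follows from $|\Delta_e^pV|\le2^pM$. We may therefore assume that $r$ exceeds any fixed polynomial in $\beta$ and $p$.

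*Step 1: Cutting the ray.* Consider the ray $x+tv$, $t\ge0$. Each $\ell\in\mathcal H$ with $\dot\ell(w)\ne0$ defines an *event*, with time $t_\ell=-\ell(x)/\dot\ell(v)$ and slope $\lambda_\ell=\dot\ell(e)/\dot\ell(w)$. Add an initial event with time $0$ and slope $0$.

Events with different slopes are at least $3\gamma$ apart in time, where $\gamma=r/C$. For the initial event this holds because $\lambda_\ell\ne0$ implies $|\ell(x)|\ge r$. For two forms $\ell,\ell'$, apply the hypothesis to $\ell''=\dot\ell'(w)\ell-\dot\ell(w)\ell'\in\mathcal A$, which satisfies

$$\dot\ell''(e)=\dot\ell(w)\dot\ell'(w)(\lambda_\ell-\lambda_{\ell'}),\qquad\ell''(x)=\theta\,\dot\ell(w)\dot\ell'(w)(t_{\ell'}-t_\ell).$$

Sort the events with nonnegative times. Whenever consecutive times $t<t'$ carry different slopes, call $[t+\gamma,t+2\gamma]$ a *switch*. There are at most $m$ switches, and each has distance at least $\gamma$ from every event. They divide $[0,\infty)$ into *runs*. All events at distance less than $\gamma$ from a given run have the same slope, which we call the slope of the run. The first run has slope $0$.

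For a slope $\lambda=a/b$ in lowest terms with $b>0$, define

$$e_\lambda=be-aw,\qquad\nabla_\lambda=\Delta_{e_\lambda}/b.$$

The stencil $\nabla_\lambda$ has moment $e-\lambda w$, and $\nabla_0=\Delta_e$. Assign the group $\Lambda=\mathbb Ze_\lambda$ to a run of slope $\lambda$, and $\Lambda=\mathbb Ze+\mathbb Zw$ to a switch. With $\rho=r/C$, every run and switch has the following property.

> $(\ast)$ Each $\ell\in\mathcal H$ is either $\Lambda$-invariant or of constant sign on the $\rho$-neighbourhood of the corresponding segment of the ray.

Indeed, suppose that $\ell$ is not $\Lambda$-invariant. If $\dot\ell(w)=0$, then $\dot\ell(e)\ne0$, so $|\ell|\ge r$ on the whole ray. Otherwise $t_\ell$ has distance at least $\gamma$ from the interval, so $|\ell|\ge\gamma|\dot\ell(v)|\ge r/C$ on the segment.

*Step 2: Choosing a horizon.* Put

$$\sigma=\frac{\rho}{4m+4},\qquad K_1=Cp\ln(4nN),\qquad t^*=\frac{\sigma^2}{K_1}.$$

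As $r$ is large, we have $\sigma\ge K_1$, $\sigma\ge Cp$ and $m\gamma\le t^*/2$. By (1), the chain deviates by more than $\sigma$ from its drift ray before time $t^*$ with probability at most $r^{-p}/2$.

Some run meets $[0,t^*]$ in an interval of length at least $t^*/(2m+2)$. Keep the runs $0,\dots,l$ up to this one and the switches between them, and cut run $l$ at $t^*$. Choose $K_2=\mathrm{poly}(\beta,p)$ such that, for the constants $C$ below,

$$K_2\ge C,\qquad\frac{K_2}{r}\ge\frac{Cp}{\gamma},\qquad\frac{K_2}{r}\ge Cp\sqrt{\frac{2m+2}{t^*}}.$$

*Step 3: Crossing one interval.* Write $|h|_{y,\alpha}$ for the maximum of $|h(q,x')|$ over all $q$ and $|x'-y|\le\alpha$. Take a retained interval of length $t$ and group $\Lambda$, along which the ray moves from $y$ to $y'$. Let $F$ be a product of $i>d$ stencils over $\Lambda$, and $Y$ another such stencil. Let $i+j\le p$ and $\alpha\le\rho-3\sigma$. We claim that, with $J=Cr^n$,

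$$|Y^jFV|_{y,\alpha}\le J\Big(\frac{K_2}{r}\Big)^j|FV|_{y',\alpha+2\sigma}+M\Big(\frac Cr\Big)^{i+j}\tag{4}$$

in each of three cases:

- $j=0$;
- the interval is run $l$;
- the interval is a switch and $Y$ satisfies the hypothesis of Lemma 4.3(b).

By $(\ast)$, we can replace each non-invariant test by its constant value near the segment. This turns $D$ into a $\Lambda$-invariant set $G$. It turns $f$ and $g$ into functions that are polynomials of degree at most $d$ on each coset of $\Lambda$, and these are annihilated by $F$. Recall that $V=f$ outside $D$ and $AV=g$ on $D$. Thus, within distance $\rho-\sigma$ of the segment, $h=FV$ satisfies

$$h=0\ \text{ outside }G,\qquad Ah=0\ \text{ on }G.\tag{5}$$

Let $h'$ be the restriction of $h$ to the ball of radius $\alpha+2\sigma$ about $y'$. Start the continuous-time chain in $G$ within distance $\alpha+\sigma$ of $y$. Stop it at time $t$, on leaving $G$, or on deviating by more than $\sigma$ from its own drift ray, whichever comes first. By (5), $h$ of the stopped chain is a bounded martingale. Unless a deviation occurs, its final value is $h'(X_t)$ if the chain has stayed in $G$, and zero otherwise. Hence

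$$|h-P_th'|_{y,\alpha+\sigma}\le r^{-p}\sup|h|\le r^{-p}C^iM.\tag{6}$$

Outside $G$, both functions on the left vanish.

Set $\tilde Y=Y+\omega A_G$ in the third case, and $\tilde Y=Y$ otherwise. The operator $\tilde Y^j$ reads values at distance at most $Cj\le\sigma$ and has norm at most $C^j$ for the supremum norm. By (5), $A_Gh=0$ within distance $\alpha+\sigma$ of $y$. Since $Y$ commutes with $A_G$, we get $\tilde Y^jh=Y^jh$ within distance $\alpha$ of $y$. For $j\ge1$, Lemma 4.3 and the choice of $K_2$ give

$$\|\tilde Y^jP_t\|\le\|\tilde YP_{t/j}\|^j\le(K_2/r)^j.$$

Apply $\tilde Y^j$ to (6). Passing from the supremum norm of $h'$ to $\ell^2$ and back costs at most the factor $J$. This proves (4).

In particular, suppose that $F$ has exactly $d+1$ factors, and let $j'=j+d+1$. In the same three cases, the bound $|FV|\le C^{d+1}M$ yields

$$|Y^jFV|_{y,\alpha}\le2Jr^{d+1}M(K_2/r)^{j'}.\tag{7}$$

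*Step 4: Induction along the ray.* Let run $i$ start at the point $y_i$, and let $Y_i=\nabla_\lambda$ for its slope $\lambda$. Put $\Theta=4J^2r^{d+1}$. We show, for $i=l,\dots,0$ and all $0\le j\le p$, that

$$|Y_i^jV|_{y_i,4i\sigma}\le M\,\Theta^{l-i+1}\Big(\frac{(l-i+1)K_2}{r}\Big)^j.\tag{8}$$

For $j\le d$ this follows from $|Y_i^jV|\le C^jM$. For $j>d$ and $i=l$ it follows from (7).

Let $j>d$ and $i<l$. Put $M_+=M\Theta^{l-i}$ and $K_+=(l-i)K_2$. Let $y$ be the end of run $i$, where the next switch begins. The stencil $Z=Y_i-Y_{i+1}$ is a stencil over $\mathbb Ze+\mathbb Zw$. Its moment is $w$ times the nonzero difference of two slopes, so Lemma 4.3(b) applies. Expand

$$Y_i^j=\sum_{a=0}^j\binom ja Z^{j-a}Y_{i+1}^a.$$

For $a>d$, use (4) on the switch with $F=Y_{i+1}^a$, followed by (8) for $i+1$. For $a\le d$, use (7) with $F=Z^{d+1-a}Y_{i+1}^a$. In both cases,

$$|Z^{j-a}Y_{i+1}^aV|_{y,(4i+2)\sigma}\le2Jr^{d+1}M_+(K_2/r)^{j-a}(K_+/r)^a.$$

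Summing gives

$$|Y_i^jV|_{y,(4i+2)\sigma}\le2Jr^{d+1}M_+\big((K_2+K_+)/r\big)^j.$$

Now apply (4) along run $i$, with $F=Y_i^j$ and no factor $Y$. This costs at most a further factor $2J$ and proves (8).

Finally, $y_0=x$ and $Y_0=\Delta_e$. Since $l\le m$ and $r\le N$, we have $M\Theta^{l+1}\le2^{\mathrm{poly}(\beta)}$, independently of $p$. ∎

### 4.4 Proof of Theorem 4.2

Fix a cell and a point $x_0$ in it. Choose $\ell_1,\dots,\ell_n\in\mathcal A$ greedily: $\ell_i$ minimizes $|\ell(x_0)|$ among the forms whose linear parts lie outside the span of $\dot\ell_1,\dots,\dot\ell_{i-1}$. Put $r_i=|\ell_i(x_0)|$. The forms of the box ensure that this is possible and that $r_1\le\dots\le r_n\le2N$.

The Hermite normal form [18] gives a basis $e_1,\dots,e_n$ of $\mathbb Z^n$ with $|e_i|\le C$ and $\dot\ell_j(e_i)=0$ for $j<i$. By the greedy choice,

$$\ell\in\mathcal A,\quad\dot\ell(e_i)\ne0\quad\Longrightarrow\quad|\ell(x_0)|\ge r_i.\tag{9}$$

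Write $x=x_0+\sum c_ie_i$. On the cell, $|\ell_j(x)-\ell_j(x_0)|\le r_j/R$. Forward substitution in this triangular system gives $|c_i|\le a_i:=\lfloor Cr_i/R\rfloor$.

For an integer $p\ge3$, let $\Pi$ be the set of lattice points with $-a_i\le c_i\le(p-2)a_i$ for all $i$. It contains the cell. If $R\ge Cp$, then (9) shows that each $\ell\in\mathcal A$ differs from $\ell(x_0)$ by at most $|\ell(x_0)|/2$ on $\Pi$. Whenever $a_i\ge1$, we also have $r_i\ge2$, and Theorem 4.4 gives

$$|\Delta_{e_i}^pV|\le M'(2K/r_i)^p\quad\text{on }\Pi.$$

In each coordinate with $a_i\ge1$, interpolate at the $p$ nodes $-a_i,0,\dots,(p-2)a_i$. Interpolation at $p$ equally spaced nodes has supremum norm at most $2^p$. By Newton's forward-difference formula, on each line of $\Pi$ in direction $e_i$ the function $V$ is within $(pa_i)^p\max|\Delta_{e_i}^pV|$ of a polynomial of degree less than $p$. Interpolating one coordinate at a time therefore gives a total error of at most

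$$n\,2^{np+1}M'\max_{i:\,a_i\ge1}(2pa_iK/r_i)^p\le2nM'\big(2^{n+1}CpK/R\big)^p.$$

Take $p=3+\lceil\log_2(2nM'/\delta)\rceil$ and $R_0=2^{n+2}CpK$. For $R\ge R_0$, the error is at most $\delta$ and the degree is at most $np\le R$. ∎

## 5 Algorithms for Bound Synthesis

In this section, we prove Theorem 2.4 and extend it to further probability queries. We use the following consequence of Barvinok's algorithm [9].

**Theorem 5.1 ([10, Section 3]).** In fixed dimension, the sum of a rational polynomial over the lattice points of a rational polytope can be computed exactly in time polynomial in the input length and the degree.

### 5.1 Algorithm for Finite Guards

**Stage 1: Forms and Ranking Function.** Compute $\eta$ by Lemma 2.2. Increase $N$ by $H$, so that the box contains all successors of $D$, and compute $v$ and $\mathcal A$. Set $\delta=\varepsilon/(2\bar\eta)$, where $\bar\eta\lesssim N^2$ is an upper bound on $\eta$ with $\bar\eta\ge1$.

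**Stage 2: Templates.** For $R=2,4,8,\dots$, form the following template $W$. Outside $D$ it equals $f$. For each control state and each $R$-cell inside $D$, it is an unknown polynomial of degree at most $R$.

**Stage 3: Solving Constraints.** Minimize

$$\mathrm{Res}(W)=\sum_{s\in D}\big(\Phi(W)(s)-W(s)\big)^2.$$

If the minimum exceeds $\delta^2$, continue with the next $R$.

**Stage 4: Correction.** Return $U=W+\delta\eta$ and $L=W-\delta\eta$.

**Correctness.** The inequality $\mathrm{Res}(W)\le\delta^2$ implies $|\Phi(W)-W|\le\delta$ at every state. Lemma 2.3 then gives (2).

**Complexity.** Place the hyperplanes separating the $R$-cells at half-integer values of their forms. Add their translates by $-z$ for every increment $z$. In fixed dimension, the regions of this arrangement inside the box can be listed in time $\mathrm{poly}(\beta,R)$.

For each region and control state, $\Phi(W)-W$ is a single polynomial whose coefficients are affine in the unknowns. Thus $\mathrm{Res}$ is a convex quadratic function of polynomially many unknowns, and Theorem 5.1 computes its coefficients exactly. Solving the normal equations gives a rational minimizer in polynomial time.

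By Theorem 4.2, for all $R$ above some $\mathrm{poly}(\beta,\log(1/\varepsilon))$, the template has an instance within $\delta/(2|D|)$ of $V$. Its residual is at most $\delta/|D|$ at each state, so $\mathrm{Res}\le\delta^2$. The algorithm therefore stops in polynomial time. This proves Theorem 2.4(i). ∎

**Remark 5.2.** The correctness argument does not use Section 4. A checker can validate the output for a finite guard in polynomial time by recomputing $\eta$ and the rational number $\mathrm{Res}(W)$.

### 5.2 Algorithm for Infinite Guards

Let $\eta$ be the given dbRSM. We first construct a coarse global bound. Put

$$B'=nH+(nH+1)B,\qquad\zeta=3(d+2)B'^2+\|x\|_1+(nH+1)\eta.$$

On $D$, we have $P\zeta\le\zeta-1$, and one transition changes $\zeta$ by at most $B'$. For $2\le j\le d+2$, Taylor's formula gives

$$P(\zeta^j)\le\zeta^j-j\zeta^{j-1}+\tfrac12j^2B'^2(\zeta+B')^{j-2}\le\zeta^j-\zeta^{j-1}\quad\text{on }D.\tag{10}$$

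Choose $c\ge1$ of polynomial bit length with $|f|,|g|\le c\zeta^d$. Then $h_0=c\zeta^{d+1}$ is a piecewise polynomial of polynomial size. By (10), it satisfies $\Phi(h_0)\le h_0$ and $\Phi(-h_0)\ge-h_0$.

Next, truncate the guard to $D'=D\cap\{|x|\le N'\}$. Let $V^\pm$ be the expected outcome of the truncated loop when it returns $f$ outside $D$ and $\pm h_0$ on $D\setminus D'$. Lemma 2.3 gives $|V^\pm|\le h_0$. Hence, for the original operator $\Phi$,

$$\Phi(V^+)\le V^+,\qquad\Phi(V^-)\ge V^-.$$

These are equalities outside $D\setminus D'$, and on $D\setminus D'$ they follow from the inequalities for $\pm h_0$.

On $D\setminus D'$ we have $h_0\le c\zeta^{d+2}/N'$, and $\zeta^{d+2}$ is a supermartingale by (10). Therefore

$$V^+-V^-\le2c\,\zeta^{d+2}/N'.$$

Choose $N'$ so that the right side is at most $\varepsilon/2$ for $|x|\le N$. Its bit length is polynomial.

The algorithm of Section 5.1 computes $W^\pm$ within $\delta$ of $V^\pm$ everywhere and equal to $V^\pm$ outside $D'$. Then $\Phi(W^+)\le W^++2\delta$ and $\Phi(W^-)\ge W^--2\delta$. By Lemma 2.3,

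$$U=W^++2\delta\eta,\qquad L=W^--2\delta\eta$$

are inductive bounds on all of $S$. For $|x|\le N$, their gap is at most $\varepsilon/2+2\delta+4\delta\eta$. A $\delta$ of polynomial bit length makes this at most $\varepsilon$. This proves Theorem 2.4(ii). ∎

### 5.3 Extensions: Arbitrary Control and Nontermination

For probabilities at one initial state, the connectivity and termination assumptions can be removed in two cases.

**Corollary 5.3.** Fix $n$ and $\kappa$. Given any counter loop, an initial state in binary and a predicate $\psi$, the following can be computed within $\varepsilon$ in time $\mathrm{poly}(\beta,\log(1/\varepsilon))$:

(a) the probability of terminating in $\psi$ within $t$ iterations, where $t$ is part of the input and written in binary;

(b) the probability of terminating in $\psi$, provided that the guard is a conjunction of tests.

The proof is in Appendix B. Part (b) includes walks without drift in orthants, which can have infinite expected runtime.

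## 6 Comparison with $k$-Induction and Lower Bounds

We first show that neither $k$-induction with a polynomial template nor a partition parallel to the guard can achieve the bounds of Theorem 2.4. We use $\mathrm{Grid}_N$, whose reachable states are $\{0,\dots,N\}^2\setminus\{(N,N)\}$. Adding $a,b\ge0$ to its guard puts it under Theorem 2.4(i).

The method of [1] returns $\Psi_h^{k-1}(h)$ for a polynomial $h$, where $\Psi_h(u)=\min\{\Phi(u),h\}$.

**Proposition 6.1.** Let $h$ have degree at most $d$, with $d\ge1$, and put $U=\Psi_h^{k-1}(h)$. If $V\le U\le V+1/4$ on the reachable states of $\mathrm{Grid}_N$, then $kd^2\ge N/24$.

*Proof.* We may assume $k\le N$. On reachable states, $h\ge U\ge V\ge0$. For a lattice point $s\in[0,N-k]^2$, induction on the unrolling shows that $U(s)$ is at least the minimum of $h$ over the lattice points of $s+[0,k-1]^2$. So one of these points $s'$ satisfies $0\le h(s')\le V(s)+1/4\le5/4$. Every point of $[0,N]^2$ is within distance $k$ of such an $s'$.

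Let $h_{\max}$ be the maximum of $|h|$ on $[0,N]^2$, and put $c=4kd^2/N$. By Markov's inequality for polynomials, $h$ changes by at most $c\,h_{\max}$ over distance $k$. Hence $h_{\max}\le5/4+c\,h_{\max}$.

At $s=(N-k,N-k)$, symmetry gives $V(s)=1/2$, so $h(s')\le3/4$. But $h(N-1,N)\ge1$, and this point is within distance $k$ of $s'$. Thus $c\,h_{\max}\ge1/4$. It follows that $h_{\max}\le6c\,h_{\max}$, so $c\ge1/6$. ∎

**Proposition 6.2.** Partition $\{0,\dots,N-1\}^2$ into $J$ axis-parallel rectangles. Let $U$ be a polynomial of degree at most $d$ on each, with $d\ge1$. If $|U-V|\le1/8$ for $\mathrm{Grid}_N$, then $Jd^2=\Omega(\sqrt N)$.

*Proof.* Some rectangle contains a square $[i,i+l]^2$ with $l+1\ge N/J$. Suppose that $l\ge200d^2\sqrt N$. As above, Markov's inequality bounds the polynomial by $2$ on the real square, and its partial derivatives by $4d^2/l$. For $j=\lceil4\sqrt N\rceil$, it follows that $|U(i+j,i)-U(i,i)|\le1/10$.

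On the other hand, $V(a,b)$ is the probability of at least $N-b$ heads in $2N-a-b-1$ fair tosses. So $V(i,i)=1/2$, while Chebyshev's inequality gives $V(i+j,i)\le2N/j^2\le1/8$. The two values of $U$ must then differ by at least $1/8$, a contradiction. ∎

Standard reductions show that three restrictions of our model cannot simply be dropped.

**Proposition 6.3.** The problem in Corollary 5.3(a), with $\varepsilon$ in binary, becomes

(a) NP-hard if $n$ is part of the input;

(b) NP-hard for $n=1$ if increments are written in binary;

(c) PSPACE-hard, for fixed $n$ and $\kappa$, if the body may test counters for zero.

*Proof.* Take an instance of exact cover by 3-sets with $u$ elements and $m$ sets.

For (a), use one counter per element. Add the indicator vector of a uniformly random set in each iteration, and stop after $u/3$ iterations. The probability of ending at $(1,\dots,1)$ is at least $m^{-u}$ if a cover exists, and zero otherwise.

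For (b), encode these vectors as integers in base $u+1$, and let the guard be "counter below the encoded target". Use $t=u/3$. No carries occur in this many iterations, so the same gap holds for hitting the target.

For (c), a fixed deterministic three-counter machine simulates a Turing machine for a PSPACE-complete language with counters of polynomial bit length [19]. Its running time also has polynomial bit length. ∎

## 7 Related Works & Conclusion

We have shown that tight inductive piecewise bounds are small and computable in polynomial time for the counter loops of Theorem 2.4. The exponent of the running time depends on $n$ and $\kappa$ and is large, and we have not implemented the algorithm. We leave open probabilities and test coefficients in binary, an unbounded number of control states, and bounds that are symbolic in the thresholds.

The works [1, 2, 3] treat much broader program classes. The guaranteed bounds of [7] and the exact generating-function invariants of [17] also apply to loops outside our class. To our knowledge, none of these gives a polynomial bound on synthesis time or invariant size as a function of the binary constants and the number of bits of precision.

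Giesl, Giesl and Hark [4] compute exact runtimes for constant-probability loops with a single inequality as guard, which reduce to one dimension. Stewart, Etessami and Yannakakis [6] approximate termination probabilities in polynomial time for one counter, with unrestricted control and binary probabilities. Brázdil et al. [5] approximate the probability that some counter of a multi-counter automaton reaches zero. For a fixed number of counters, their time bound is polynomial in $\log(1/\varepsilon)$ and exponential in the automaton size. With fixed control, Corollary 5.3 additionally handles arbitrary linear exit predicates, binary thresholds and binary time bounds. Explicit formulas [15] and asymptotics [16] are known for particular multidimensional ruin problems.

Several ingredients come from other fields. Geometric grading with increasing degree is the principle of $hp$ finite elements [11], including methods for boundary layers in polygons [12]. Those results concern differential equations, while Theorem 4.2 concerns the exact lattice problem. The estimate on $\operatorname{Im}\langle\mathcal Bh,h\rangle$ in Lemma 4.3 is a sector condition in the sense of Varadhan [13], and time regularity of centered walks was studied by Dungey [14]. Fitting polynomials to a Bellman equation by least squares goes back at least to Schweitzer and Seidmann [20]. Correcting a residual by a ranking function is a standard comparison argument. The new steps are the partition $\mathcal A$, the regularity theorem with its changes of direction along the drift, and their use for exact certificate synthesis in polynomial time.

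## A Supplementary Material for Section 2

### A.1 Proof of Lemma 2.1

Let $s^*=(q^*,x^*)$. Choose a spanning tree of rules directed away from $q^*$, and let $o_q$ be the total increment on the tree path to $q$. Let $\Gamma$ be the lattice generated by the vectors $o_q+z-o_{q'}$, one for each rule. Each generator has norm at most $C$ and is the displacement of an undirected path of length at most $2\kappa$ from control state $q^*$ to itself.

The component of $s^*$ is therefore $\{(q,x^*+o_q+y):y\in\Gamma\}$. The Hermite normal form gives a basis of $\Gamma$ with entries at most $C$. By Cramer's rule, the generators have coordinates at most $C$ in this basis. These coordinates prove (a).

For (b), we have $\Gamma=\mathbb Z^n$. Any $n$ independent generators span a sublattice of index at most $C$. Modulo this sublattice, each unit vector is a sum of at most $C$ generators. The remainder has coordinates at most $C$ in the $n$ chosen generators. So every unit displacement is realized by a path of length at most $C$, and the tree paths adjust the control state. ∎

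### A.2 Proof of Lemma 2.2

We construct $h$ with $Ph=h+1$. If some $v_i\ne0$, take $h=(x_i+\chi_i)/v_i$.

If $v=0$, then $y=x_1+\chi_1$ satisfies $Py=y$. The function $c=P(y^2)-y^2$ is nonnegative and depends only on $q$. Its stationary mean $\bar c$ is positive, since otherwise $y$ would be constant on the connected graph $S$. As its denominator is at most $C$, we have $\bar c\ge1/C$. Solve $P\chi'-\chi'=\bar c-c$ on $Q$, and take $h=(y^2+\chi')/\bar c$.

In both cases, $|h|\le CN^2$ on the box of radius $N+H$. Set $\eta=CN^2-h$ on this box and $\eta=0$ elsewhere. ∎

### A.3 Proof of Lemma 2.3

Azuma's inequality applied to $\eta$ shows that $T$ has exponential tails from each initial state. Since increments are bounded, every piecewise polynomial is bounded along a run by a polynomial in $T$. Thus $V$ is finite, and the Markov property gives $\Phi(V)=V$.

If $\Phi(U)\le U$, then

$$U(s)\ge\mathbb E_s\Big[U(X_{t\wedge T})+\sum_{j<t\wedge T}g(X_j)\Big].$$

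Dominated convergence and $U\ge f$ outside $D$ prove (a).

For (b), on $D$ we have $\Phi(W+\delta\eta)=\Phi(W)+\delta P\eta\le W+\delta\eta$. Outside $D$, the inequality follows from $\eta\ge0$. Changing signs gives the dual statements. ∎

## B Supplementary Material for Section 5

*Proof of Corollary 5.3.* (a) Add a counter for the number of iterations. Restrict the guard to iteration counts in $[0,t)$ and to $|x|\le|x^*|+Ht$, and return $[\neg\varphi\wedge\psi]$. The new guard is finite.

Compute the state distribution exactly for $\lceil C\log(2/\varepsilon)\rceil$ iterations. Its support has polynomial size because $n$ is fixed. Except with probability $\varepsilon/2$, the loop has now terminated or its control lies in a bottom strongly connected component. For each remaining state of the latter kind, apply Lemma 2.1(a) and Theorem 2.4(i), and average the results.

(b) By (a), it suffices to find $t$ of polynomial bit length with $\mathbb P(t<T<\infty)\le\varepsilon/2$. After an initial phase as in (a), we may work in a bottom component. Let $T_\ell$ be the first time at which the unguarded chain violates the guard test $\ell\ge0$. By a union bound, it suffices to bound each $\mathbb P(t<T_\ell<\infty)$. Put $b=|\ell(x_0)|+C$, where $x_0$ is the counter value on entering the component.

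If $\dot\ell(v)\ne0$, Azuma's inequality gives a bound $Ce^{-t/C}$ for $t\ge Cb$.

Otherwise $y=\ell(x)+\dot\ell(\chi(q))$ is a martingale. If $y$ is constant along transitions, then $\ell$ depends only on the control state along the run. In that case, $T_\ell$ is infinite or has tail at most $Ce^{-t/C}$.

In the remaining case, take $b'\ge b$. The quadratic construction of Appendix A.2, applied to $y$, bounds the expected exit time from $\{0\le\ell\le b'\}$ by $Cb'^2$. Optional stopping bounds the probability of leaving through the upper end by $Cb/b'$. Hence

$$\mathbb P(T_\ell>t)\lesssim b/b'+b'^2/t.$$

Choosing first $b'$ and then $t$, both of polynomial bit length, makes all these bounds small enough. ∎
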